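# The infinite depth limit of fully-connected ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random ReLU networks align the signals of all inputs as their depth grows, and their large depth limit is therefore regarded as degenerate. We show that a non-degenerate limit survives in the signal norms. For Gaussian weights, zero biases and fixed finite widths, the normalised output converges at infinite depth to a random function, conditional on the survival of a reference signal. When width $N$ and depth $L$ grow together with $L\gg\sqrt N$, the centred and rescaled output converges to a Gaussian process with an explicit kernel that mean field theory does not produce. No upper bound on the depth is needed. For $1\ll L\ll\sqrt N$, the limit is white noise instead, and we determine the crossover. The sequence of layer widths sets the regularity of the process, and every Hurst index in $(0,1)$ occurs. In consequence, Bayesian networks of arbitrarily large depth learn every bounded target, while the limit at intermediate depths cannot beat a constant predictor.

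## 1 Introduction

A wide neural network of fixed depth is close to a Gaussian process at initialisation (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). Its covariance follows a deterministic recursion, whose behaviour over many layers guides the choice of architectures and initial variances (Poole et al., 2016; Schoenholz et al., 2017). For rectified linear units (ReLUs), this recursion is discouraging. The angle between two signals decays like $3\pi/L$ with the depth $L$ (Hayou et al., 2019), and finite width accelerates the decay (Jakub and Nica, 2024; Li and Nica, 2024). To leading order, a deep network is constant on the sphere. Informative limits at large depth have therefore been obtained by changing the network, for instance with nearly linear activations (Li et al., 2022) or skip connections (Hayou and Yang, 2023).

Yet, angles are not the only carriers of information. Burkholz and Dubatovka (2018) derived the exact operator that advances the distribution of a signal norm through a finite layer, and asked how its spectral properties affect the joint distribution for different inputs. For ReLUs without biases, its eigenfunctions are powers. Nothing pulls a norm back to a preferred value, so that a ratio of two norms created in an early layer could persist indefinitely.

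There are signs of this effect in earlier work. Luther and Seung (2019) observed numerically that the variation across inputs decays more slowly in narrow networks. Closest to our work, Matzberger and Prochno (2026, Theorem 8.3) proved that the signals of two antipodal inputs are much further apart than mean field theory predicts if $\sqrt N\ll L\ll N$, and traced this to the difference of their norms. To our knowledge, the random function behind these observations has not been identified, and its existence at infinite depth has not been shown.

We construct this function at finite width and determine its law for large width. Together with the contribution of the output layer, this gives the limit of a ReLU network in every regime in which depth and width diverge. The main difficulty is to control infinitely many layers of finite width, where expansions in $L/N$ fail. We overcome it with a non-asymptotic drift inequality for the angle. We then compute the spectrum of the limit kernel and derive the consequences for Bayesian regression.

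## 2 Background and notation

Inputs $x=x^{(0)}$ lie on the unit sphere $S\subset\mathbb R^d$, $d\ge2$. They propagate through layers of widths $N_l$ according to

$$x^{(l)}=\big(W^{(l)}x^{(l-1)}\big)_+,\qquad g_L(x)=\langle w,x^{(L)}\rangle,$$

where $t_+=\max(t,0)$ acts componentwise and $g_L$ is the output at depth $L$. We fix a reference input $e\in S$ with signals $e^{(l)}$ and define the norm ratio

$$R_l(x)=|x^{(l)}|/|e^{(l)}|.$$

For independent $\mathcal N(0,\sigma_{w,l}^2)$ weights, layer $l$ multiplies a squared signal norm by an independent factor $A_l=\sigma_{w,l}^2\sum_{j\le N_l}(Z_j)_+^2$, with standard normal $Z_j$. This defines the transition operator $T_l$ of Burkholz and Dubatovka (2018). Its eigenvalue for the function $y^m$ is $\lambda_{l,m}=\mathbb E[A_l^{-m-1};A_l>0]$. In particular, $\lambda_{l,-1}=1-2^{-N_l}$ is the probability that a non-zero signal stays non-zero.

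At constant width, every signal eventually dies (Rister and Rubin, 2020). We therefore condition each layer on $e^{(l)}\neq0$ and write $\mathbb P^*$ and $\mathbb E^*$ for the resulting law of the infinite network. On the first $L$ layers, $\mathbb P^*$ equals $\mathbb P(\,\cdot\mid e^{(L)}\ne0)$. For constant width $N$ and $L\ll2^N$, the condition holds with probability tending to one and can be ignored.

Two functions of an angle $\theta\in[0,\pi]$ will describe the limit. If $Z,Z'$ are jointly standard normal with correlation $\cos\theta$, the formulas of Cho and Saul (2009) give

$$\cos F(\theta):=2\,\mathbb E[Z_+Z'_+]=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\tag{1}$$

$$v(\theta):=\mathbb E\big[\big((Z_+)^2-(Z'_+)^2\big)^2\big]=2\sin^2\theta+\frac{\theta(1+2\cos^2\theta)-3\sin\theta\cos\theta}{\pi}.\tag{2}$$

$F$ is the mean field angle map, and $F^l$ denotes its $l$-th iterate. The function $v$ measures how differently a layer rescales two signals. It does not appear in mean field theory, which replaces norms by their averages.

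## 3 Theoretical results

We study the following ensemble. The proofs of all theorems are given in the supplementary material.

**Assumptions 1.** The biases vanish, the weights $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_{w,l}^2)$ and $w_j\sim\mathcal N(0,1)$ are independent, and $N_{\min}:=\inf_{l\ge1}N_l\ge3$.

The variances $\sigma_{w,l}^2>0$ cancel in all ratios. Thus, no tuning to criticality is required.

### 3.1 Infinite depth at finite width

First, we keep all widths fixed.

**Theorem 1.** *Under Assumptions 1 and $\mathbb P^*$, the following hold.*

*(a) For every $x\in S$, $R_L(x)$ converges almost surely to a finite limit $R_\infty(x)$, and $g_L(x)/g_L(e)\to R_\infty(x)$ in probability as $L\to\infty$.*

*(b) If $\theta$ is the angle between $x$ and $e$, then, with an absolute constant $C$,*
$$\mathbb E^*\min\Big\{1,\ \sup_l\log^2R_l(x)\Big\}\le C\,\theta^{1/4}/N_{\min}.$$

*(c) Let $N_{\min}\ge2d+4$. For every continuous $h:S\to(0,\infty)$ with $h(e)=1$, every probability measure $\nu$ on $S$ and every $\varepsilon>0$,*
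$$\mathbb P^*\Big(\int\min\{1,|R_\infty-h|\}\,d\nu<\varepsilon\Big)>0.$$

At constant width, the logarithm of a single norm fluctuates on the scale $\sqrt{L/N}$. By (b), all but a part of order $1/\sqrt N$ is shared between inputs. By (c), the remaining part can still represent any positive function. The limit does not involve $w$, so that different output neurons become multiples of the same random function. Part (a) is a nonlinear counterpart of the convergence of random matrix products to rank one (Bougerol and Lacroix, 1985).

### 3.2 Joint signal propagation in wide layers

Next, we let the widths grow with a parameter $N$. Constant width corresponds to $a_l=1$ below.

**Assumptions 2.** As $N\to\infty$, $N/N_l\to a_l\in[0,\infty)$ for every $l\ge1$. For some $C_0$ and $\gamma<1$, we have $N/N_l\le C_0l^\gamma$ and $N_l\ge5\log_2N$ for all $l\ge1$ and all large $N$.

Let $G$ be the centred Gaussian process on $S$ with $G(e)=0$ and

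$$\mathbb E\big(G(x)-G(y)\big)^2=V(\angle(x,y)),\qquad V(\theta)=\sum_{l=1}^\infty a_l\,v\big(F^{l-1}(\theta)\big).\tag{3}$$

The series converges, since $v(F^{l-1}(\theta))=O(l^{-2})$. We also need a white noise with random amplitude,

$$U(x)=\frac{3\pi}{\sqrt2}\,\frac{\xi(x)-\xi(e)}{Z},$$

where $Z$ and $\xi(x)$, $x\in S$, are independent standard normal variables that are independent of $G$.

**Theorem 2.** *Under Assumptions 1 and 2, let $N,L\to\infty$ with $L/\sqrt N\to\tau\in[0,\infty]$. Then, under $\mathbb P^*$ and in the sense of finite dimensional distributions,*

$$\min\{\sqrt N,L\}\left(\frac{g_L(\cdot)}{g_L(e)}-1\right)\ \Longrightarrow\ \min\{1,\tau\}\,G+\min\{1,1/\tau\}\,U.\tag{4}$$

*In particular, the limit is $G$ whenever $L/\sqrt N\to\infty$. Moreover, $\sqrt N(R_\infty-1)\Rightarrow G$.*

The case $\tau=0$ is the mean field picture, and its limit contains no trace of the input geometry. Every regime with $\tau=\infty$ leads to the same process $G$. This includes the proportional regime $L\asymp N$, depths that are exponential in the width, and taking $L\to\infty$ first. Hence, the geometry that is lost at intermediate depths reappears in deeper networks.

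The Gaussian law has a different origin than at fixed depth. It arises from the norm fluctuations of the early layers, which all later layers transmit. The reference input is only a convenience: standardising $g_L$ by its mean and standard deviation over a finite data set gives the standardised left side of (4), up to a global sign.

#### 3.2.1 The spectrum and the order of the layer widths

The operators $T_l$ commute. A single input can therefore not detect the order of the widths, which Burkholz and Dubatovka (2018) found to matter in experiments. The process $G$ does detect it. As $v$ is strictly increasing and $F(\theta)<\theta$, moving the wider of two layers to the earlier position decreases $V$ at every positive angle.

The widths even determine the regularity of $G$. We consider

$$N_l=\max\{\lceil Nl^{-\gamma}\rceil,\lceil5\log_2N\rceil\},\qquad -1<\gamma<1,$$

so that $a_l=l^\gamma$. The network narrows for $\gamma>0$ and widens for $\gamma<0$.

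**Theorem 3.** *Let $a_l=l^\gamma$ with $|\gamma|<1$. Then*

$$V(\theta)\sim2(3\pi)^{1+\gamma}\,\Gamma(1+\gamma)\Gamma(1-\gamma)\,\theta^{1-\gamma}\qquad(\theta\to0).\tag{5}$$

*$G$ has the law of $Y-Y(e)$, where $Y$ is a continuous centred Gaussian process with covariance $\frac12\big(V(\pi/2)-V(\angle(x,y))\big)$. The eigenvalue $\mu_k$ of this kernel on spherical harmonics of degree $k\ge1$ satisfies*

$$c\,k^{\gamma-d}\le\mu_k\le C\,k^{\gamma-d},$$

*where $c,C>0$ depend on $d$ and $\gamma$. Thus, the reproducing kernel Hilbert space of $G$ consists of the functions in the Sobolev space $H^{(d-\gamma)/2}(S)$ that vanish at $e$.*

Locally, $G$ behaves like a fractional Brownian field with Hurst index $(1-\gamma)/2$. At constant width, $V(\theta)\sim6\pi\theta$ and $\mu_k\asymp k^{-d}$. This is the decay of the Laplace kernel and of the ReLU tangent kernel at fixed depth. The usual Gaussian process limit at fixed depth is smoother, with decay $k^{-d-2}$ (Bietti and Bach, 2021).

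## 4 Application: Bayesian regression

### 4.1 The influence of width and depth

We use the ensemble of constant width $N$ as a prior. Let $f$ be the left side of (4), clipped to $[-1,1]$. Inputs $x_1,x_2,\dots$ are drawn independently from a distribution $\nu$ on $S$ without atoms. The labels are $f_*(x_i)$ plus independent standard normal noise, for a measurable target $f_*:S\to[-1,1]$. If $\hat f_i$ is the posterior mean after $i$ examples, the average prediction error is

$$r_n(N,L)=\frac1n\sum_{i=0}^{n-1}\mathbb E\big(\hat f_i(x_{i+1})-f_*(x_{i+1})\big)^2.$$

**Theorem 4.** *For every such $\nu$ and $f_*$, the following hold.*

*(a) For fixed $N\ge2d+4$ and $\varepsilon>0$, there are $n_0,L_0$ such that $r_n(N,L)\le\varepsilon$ for all $n\ge n_0$ and $L\ge L_0$.*

*(b) If $N,L\to\infty$ with $L/\sqrt N\to\tau\in(0,\infty]$, then $\lim_{n\to\infty}\lim_{N,L}r_n(N,L)=0$.*

*(c) If $N,L\to\infty$ with $L/\sqrt N\to0$, then $\lim_{N,L}r_n(N,L)\ge\operatorname{Var}_\nu(f_*)$ for every $n$.*

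Thus, the number of examples that a finite width network needs does not grow with its depth. Among networks whose depth and width both diverge, a non-constant target can be learned from a size independent number of examples exactly if $\tau>0$.

### 4.2 Non-zero biases

The absence of biases is essential. Take $N_l=N$ and $\sigma_{w,l}^2=2/N$, and add independent $\mathcal N(0,\sigma_b^2)$ biases with fixed $\sigma_b>0$ to the hidden layers.

Flipping the signs of the incoming weights and the bias of a neuron switches its activity, and changes the gradient of its pre-activation only by a sign. As is known, this makes the law of the singular values of the input-output Jacobian independent of $\sigma_b$ (Hanin and Nica, 2020). It also implies that each layer multiplies the expected length of a curve by $\mathbb E\sqrt{A_l}$ (Hanin et al., 2022).

Since $\mathbb EA_l=1$, the central limit theorem gives $1-\mathbb E\sqrt{A_l}=\frac12\mathbb E(\sqrt{A_l}-1)^2\ge c/N$. Hence $\mathbb E|g_L(x)-g_L(e)|\le2\exp(-cL/N)$. The last pre-activations have variance at least $\sigma_b^2$, so that $|g_L(e)|$ is at least of order $\sqrt N$ in probability. Therefore, the left side of (4) tends to zero if $N\to\infty$ and $L/N\to\infty$.

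For $N\ll L\ll2^N$, two ensembles with the same Jacobian spectrum thus have the limits $G$ and $0$. The operator $T_l$ tells them apart, as it commutes with dilations only for $\sigma_b=0$. In a Bayesian setting, this supports the conjecture of Burkholz and Dubatovka (2018) that $T_l$ can reveal more about learning than the Jacobian spectrum.

## 5 Discussion

We have identified what a ReLU network without biases computes at very large depth. Its angles collapse, but its norm ratios converge to a random function with full support. For wide layers, this function is a Gaussian process that dominates the variation of the output beyond depth $\sqrt N$. Its kernel is explicit and can be shaped by the layer widths.

Our convergence results concern finite dimensional distributions, and uniform convergence on the sphere remains open. In Theorem 4(b) and (c), the network limit is taken before the number of examples grows. Furthermore, Theorem 4 describes Bayesian inference and makes no claim about gradient descent. It would be interesting to know whether gradient based training can exploit the same information.

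## Supplementary material

The constants $c,C>0$ may change from line to line. They are absolute in A.1 and A.2.

By (1) and (2), $F(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$ and $v(\theta)=2\theta^2+O(\theta^4)$. The function

$$\psi(\theta)=1/F(\theta)-1/\theta$$

is continuous and positive on $(0,\pi]$ and tends to $1/(3\pi)$ at zero. In particular, $F^l(\theta)\le C/l$.

### A.1 A single layer

Let $p,q$ be independent standard normal vectors in $\mathbb R^N$, $N\ge3$, and set $u(t)=p\cos t+q\sin t$. After normalisation, the pre-activations of two signals at angle $\theta$ are distributed as $u(0)$ and $u(\theta)$. Put $a=u(0)_+$ and $b=u(\theta)_+$. Let $\theta'$ be the angle between $a$ and $b$, with $\theta'=0$ if one of them vanishes. Note that $\theta'\le\pi/2$. For $a\neq0$, put $\Delta=\log(|b|/|a|)\in[-\infty,\infty)$.

**Lemma 1.** *For all $\theta\in[0,\pi]$,*

$$\mathbb E\theta'\le\big(1-(1+N/2)2^{-N}\big)\theta-c\,\theta^2\,\mathbf 1_{\{\theta\le\pi/2\}},\tag{6}$$

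$$\mathbb E\big[\min\{1,\Delta^2\};\,a\ne0\big]\le C\theta^2/N+CN^22^{-N}\theta.\tag{7}$$

*Proof.* We may assume $\theta>0$. Let $K(t)$ be the number of positive coordinates of $u(t)$. For fixed $t$, it is binomial with parameters $N$ and $1/2$, and $u(t)$, $u'(t)$ are independent standard normal vectors. On $[0,\theta]$, a given coordinate has a zero with probability $\theta/\pi$ and a downward crossing with probability $\theta/(2\pi)$. The crossing time is independent of the other coordinates.

*Step 1: the length of the image curve.* Given $K(t)=k\ge1$, the speed of $u(t)_+/|u(t)_+|$ is a ratio $\chi_{k-1}/\chi_k$ of independent chi variables. It vanishes for $k=1$. For $k\ge2$, its mean is

$$\frac{\sqrt2\,\Gamma(k/2)}{\Gamma((k-1)/2)}\cdot\frac{\Gamma((k-1)/2)}{\sqrt2\,\Gamma(k/2)}=1.$$

Let $\ell$ be the length of this curve on $[0,\theta]$, plus $\pi/2$ for each entry of $u$ into the negative orthant. Two non-negative vectors form an angle of at most $\pi/2$, so that $\theta'\le\ell$. The expected number of entries is $N\frac{\theta}{2\pi}2^{1-N}$. Hence

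$$\mathbb E\ell=\big(1-(N+1)2^{-N}\big)\theta+\tfrac N2 2^{-N}\theta=\big(1-(1+N/2)2^{-N}\big)\theta.$$

*Step 2: the curve is not a geodesic.* Let $\theta\le\pi/2$ and $\delta=\theta/2$. By stationarity, we may use the interval $[-\delta,\delta]$ and write $a,m,b$ for $u(-\delta)_+,u(0)_+,u(\delta)_+$.

If all three vectors are non-zero, let $\alpha=\angle(a,m)$, $\beta=\angle(m,b)$ and $D=\alpha+\beta-\theta'\ge0$. Otherwise, let $D=0$. Since $\alpha+\beta\le\ell$, we have $\theta'\le\ell-D$. It remains to show $\mathbb ED\ge c\delta^2$.

With $s=(\alpha+\beta+\theta')/2$, the Gram determinant of the three normalised vectors equals

$$4\sin s\,\sin(s-\alpha)\sin(s-\beta)\sin(s-\theta')\le2(\alpha+\beta)^3D.$$

By the Cauchy–Binet formula, it also equals $\sum_IM_I^2/(|a||m||b|)^2$, where $M_I$ runs through the $3\times3$ minors of the matrix $(a,m,b)$. The coordinates are exchangeable. For any event $E$ on which $M_{123}\ne0$, we thus get

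$$\mathbb ED\ge\binom N3\,\mathbb E\left[\frac{M_{123}^2}{2(\alpha+\beta)^3(|a||m||b|)^2};\,E\right].\tag{8}$$

We take $E=E_1\cap E_2$. The event $E_1$ requires

$$p_1,p_2\in[3,4],\qquad q_1,-q_2,q_3\in[1,2],\qquad p_3\in[-\delta/2,0],$$

and has probability at least $c\delta$. On $E_1$, the first two coordinates are at least $1/\sqrt2$ on $[-\delta,\delta]$. The third row of $(a,m,b)$ is $(0,0,u_3(\delta))$, with $u_3(\delta)\ge\sin\delta-\delta/2\ge0.4\,\delta$. Therefore

$$|M_{123}|=u_3(\delta)\sin\delta\,|p_1q_2-p_2q_1|\ge2\delta^2.$$

The independent event $E_2$ requires that $\sum_{j\ge4}(p_j^2+q_j^2)\le8N$, and that at least $c_0N-1$ of the pairs $(p_j,q_j)$, $j\ge4$, lie in $[3,4]\times[1,2]$. For a small absolute $c_0$, the inequalities of Markov and Chebyshev give $\mathbb P(E_2)\ge1/2$ for all $N\ge3$.

On $E$, we have $c\sqrt N\le|u(t)_+|\le C\sqrt N$ and $|u'(t)|\le C\sqrt N$ for $|t|\le\delta$. Hence $\alpha+\beta\le C\delta$. Now (8) yields

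$$\mathbb ED\ge cN^3\cdot\delta\cdot\frac{\delta^4}{\delta^3N^3}=c\delta^2,$$

which proves (6).

*Step 3: the norm ratio.* Consider the event that some coordinate changes sign in $[0,\theta]$ while at most one other coordinate is positive. Its probability is at most $N\frac\theta\pi\cdot N2^{1-N}$. If it does not occur and $a\ne0$, there are two cases.

In the first case, $K(t)\ge2$ throughout. Then $|\Delta|\le\int_0^\theta|\rho(t)|\,dt$ with $\rho=\langle u_+,u'\rangle/|u_+|^2$. Given $K(t)=k$, $\rho(t)$ is a standard normal variable divided by an independent $\chi_k$. Thus

$$\mathbb E[\rho^2;K\ge3]=\mathbb E\big[(K-2)^{-1};K\ge3\big]\le C/N,\qquad\mathbb E[|\rho|;K=2]\le CN^22^{-N}.$$

Split the integral into the part $I$ with $K\ge3$ and the part $J$ with $K=2$. We have $\min\{1,(I+J)^2\}\le2I^2+2J$. By the Cauchy–Schwarz inequality, this case contributes at most the right side of (7).

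In the second case, one coordinate $j$ is the only positive one throughout. Then $\Delta=\log(\cos\theta+X\sin\theta)$ with the Cauchy variable $X=q_j/p_j$. The contribution is at most

$$CN2^{1-N}\,\mathbb E\min\{1,(\theta^2+\theta|X|)^2\}\le CN2^{-N}\theta.\qquad\square$$

### A.2 Proof of Theorem 1

Fix $x$ at angle $\theta$ from $e$. Let $\theta_l=\angle(x^{(l)},e^{(l)})$, with $\theta_l=0$ if $x^{(l)}=0$. Let $\Delta_l=\log(R_l/R_{l-1})$, with $\Delta_l=0$ if $x^{(l-1)}=0$. Then $R_L=\exp\sum_{l\le L}\Delta_l$. We write

$$m_l=\mathbb E^*\theta_l,\qquad\epsilon_l=N_l2^{-N_l-1},\qquad d_l=\mathbb E^*\min\{1,\Delta_{l+1}^2\}.$$

Under $\mathbb P^*$, a layer is the one of Lemma 1 conditioned on $a\ne0$. Dividing (6) by $1-2^{-N_{l+1}}$ gives $m_1\le\theta$ and

$$m_{l+1}\le m_l-\epsilon_{l+1}m_l-c\,\mathbb E^*\theta_l^2\qquad(l\ge1).$$

Since $\mathbb E^*\theta_l^2\ge m_l^2$, we obtain for $i\ge1$

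$$m_i\le\min\{\theta,C/i\},\qquad\sum_{l\ge i}\big(\epsilon_{l+1}m_l+c\,\mathbb E^*\theta_l^2\big)\le m_i.\tag{9}$$

We have $N_l^22^{-N_l}\le C2^{-N_{\min}/5}\epsilon_l^{1/2}$. Furthermore, (9) and the Cauchy–Schwarz inequality give

$$\sum_{i\le l<2i}\epsilon_{l+1}^{1/2}m_l\le\Big(\sum_{i\le l<2i}\epsilon_{l+1}m_l\Big)^{1/2}\Big(\sum_{i\le l<2i}m_l\Big)^{1/2}\le C\sqrt{m_i}.$$

Therefore, (7) implies

$$\sum_{i\le l<2i}d_l\le\frac{Cm_i}{\min_{i<l\le2i}N_l}+C2^{-N_{\min}/5}\sqrt{m_i}.\tag{10}$$

We sum over $i=1,2,4,\dots$, use $\sqrt{m_i}\le C(\theta/i)^{1/4}$, and bound $d_0$ by (7). This gives

$$\sum_{l\ge0}d_l\le C\theta^{1/4}/N_{\min}.$$

The vectors $a,b$ of Lemma 1 are exchangeable, and the event $\{a\ne0,|\Delta|\le1\}$ is symmetric in them. Hence $\Delta_l\mathbf 1_{\{|\Delta_l|\le1\}}$ are martingale differences under $\mathbb P^*$. Both their variances and the probabilities $\mathbb P^*(|\Delta_l|>1)$ are bounded by $d_{l-1}$. Martingale convergence and the Borel–Cantelli lemma show that $R_L$ converges almost surely in $[0,\infty)$. By Doob's inequality,

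$$\mathbb E^*\min\Big\{1,\ \sup_{L>k}\Big(\sum_{k<l\le L}\Delta_l\Big)^2\Big\}\le5\sum_{l\ge k}d_l.\tag{11}$$

The case $k=0$ proves (b). Given the hidden layers, $g_L(x)/g_L(e)=R_L(\cos\theta_L+X\sin\theta_L)$ with a standard Cauchy variable $X$. As $m_L\to0$, (a) follows.

For (c), we adapt the use of running maxima by Hanin and Sellke (2017). Consider the functions $M_1-M_2$, where each $M_i$ is the maximum of zero and finitely many linear forms. They form a vector lattice that interpolates arbitrary values at any two points of $S$. By the lattice version of the Stone–Weierstrass theorem, they are dense in $C(S)$. Choose a positive $\tilde h=M_1-M_2$ that is uniformly close to $h$.

A network without biases computes $\tilde h$ with $2d+4$ neurons per layer. It stores $x_+$ and $(-x)_+$ in $2d$ neurons. It represents each running maximum as the sum $s+t$ of two neurons, and includes a further linear form $\varphi$ by the update

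$$(s,t)\mapsto\big(s+t,\ (\varphi(x)-s-t)_+\big).$$

A final layer $k$ returns $(\tilde h(x),0,\dots,0)$.

Given $\eta>0$, we can thus find $k$ and a non-empty open set of weights of the first $k$ layers on which $|R_k-h|<\eta$ and $\theta_k<\eta$ for all inputs, and no signal vanishes. This set has positive probability. On it, part (b) applied to the remaining layers bounds the conditional mean of $\min\{1,\log^2(R_\infty(x)/R_k(x))\}$ by $C\eta^{1/4}$, for every $x$. By Fubini's theorem, the conditional mean of the integral in (c) is smaller than $\varepsilon$ for small $\eta$. This proves (c). $\square$

### A.3 Proof of Theorem 2

For finite $\tau$, we need the mean field asymptotics of the angle at finite width. A version for constant width is contained in Matzberger and Prochno (2026). We include a proof for variable widths.

**Lemma 2.** *If $L\to\infty$ and $\sum_{l\le L}1/N_l\to0$, the angle $\theta_L$ between the signals of two fixed distinct inputs satisfies $L\theta_L\to3\pi$ in $\mathbb P$-probability.*

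*Proof.* In the setting of A.1, let $0<\theta\le\pi/2$ and $z=(b-a)/\theta$. Let $Q\in\mathbb R^3$ be the average of $(a_j^2,a_jz_j,z_j^2)$ over $j$, and $\bar Q(\theta)$ its mean. Since $a_j^2,z_j^2\le p_j^2+q_j^2$, we have $\mathbb E|Q-\bar Q|^2\le C/N$. If $\langle a,b\rangle>0$, then

$$\tan\theta'=\frac{\theta\sqrt{Q_1Q_3-Q_2^2}}{Q_1+\theta Q_2}.$$

The mean $\bar Q$ extends continuously to $\bar Q(0)=(\frac12,0,\frac12)$. Both $\bar Q_1\bar Q_3-\bar Q_2^2$ and $\bar Q_1+\theta\bar Q_2$ are positive on $[0,\pi/2]$. By compactness, there is $r>0$ with the following property. On $\{|Q-\bar Q|\le r\}$, the variable $\zeta=F(\theta)/\theta'-1$ satisfies $|\zeta|\le1/2$ and is a function of $Q$ that vanishes at $\bar Q$, with first and second derivatives bounded uniformly in $\theta$.

Set $\zeta=0$ outside this event, which fails with probability at most $C/N$. A Taylor expansion gives $|\mathbb E\zeta|+\mathbb E\zeta^2\le C/N$.

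We apply this to the layers $2,\dots,L$ and stop at the first failure. With probability tending to one, there is no failure and

$$1/\theta_{l+1}=(1+\zeta_l)\big(1/\theta_l+\psi(\theta_l)\big),\qquad1\le l<L.$$

By Doob's inequality, the partial sums of $\log(1+\zeta_l)$ tend to zero uniformly in probability. Hence, uniformly in $l\le L$,

$$1/\theta_l=(1+o_{\mathbb P}(1))\Big(1/\theta_1+\sum_{1\le j<l}\psi(\theta_j)\Big).$$

As $\psi\ge c$, this first gives $\theta_l\le C/l$. The claim then follows from $\psi(0+)=1/(3\pi)$ and $\theta_1\to F(\theta_0)>0$. $\square$

Now fix distinct inputs $x_0=e,x_1,\dots,x_n$. On the first $k$ layers, $\mathbb P$ and $\mathbb P^*$ differ by at most $k2^{-N_{\min}}\le kN^{-5}$ in total variation. We may thus use $\mathbb P$ for statements about $O(\sqrt N)$ layers.

*The first $k$ layers.* Fix $k$. By the law of large numbers, the pairwise angles in layer $l\le k$ converge in probability to $F^l(\angle(x_i,x_j))$. Up to a constant that is common to all inputs, the increment of $\sqrt N\log|x_i^{(l)}|$ in layer $l$ is

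$$\frac{\sqrt N}2\log\Big(\frac2{N_l}\sum_{m\le N_l}(u_{mi})_+^2\Big).$$

Given the past, the vectors $(u_{mi})_i$ are independent and centred Gaussian, with the cosines of the previous angles as covariances.

We apply Lyapunov's central limit theorem and the delta method. The conditional characteristic function of the vector of increments converges in probability to that of a centred Gaussian vector, in which the difference of components $i$ and $j$ has variance $a_lv(F^{l-1}(\angle(x_i,x_j)))$. These limits are deterministic. Conditioning successively shows that the $k$ increments are asymptotically independent. Thus $\sqrt N\log R_k\Rightarrow G_k$, where $G_k$ is defined by the first $k$ terms of (3). Moreover, $G_k\Rightarrow G$ as $k\to\infty$.

*All remaining layers.* Sum (10) over $i=k,2k,4k,\dots$. With $m_i\le C/i$ and Assumptions 2, we get

$$N\sum_{l\ge k}d_l\le C\big(k^{\gamma-1}+k^{-1/2}\big).$$

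For each input and $0<\eta<1$, (11) gives

$$\mathbb P^*\Big(\sqrt N\sup_{L>k}\Big|\sum_{k<l\le L}\Delta_l\Big|>\eta\Big)\le C\eta^{-2}\big(k^{\gamma-1}+k^{-1/2}\big).$$

This bound is uniform in $N$ and covers all depths. Letting first $N$ and then $k$ tend to infinity proves $\sqrt N\log R_L\Rightarrow G$. Hence $\sqrt N(R_L-1)\Rightarrow G$, both for every sequence $L\to\infty$ and for $L=\infty$.

*The output layer.* With probability tending to one, none of the $n+1$ signals vanishes. With $\hat x_i=x_i^{(L)}/|x_i^{(L)}|$, we then have

$$\frac{g_L(x_i)}{g_L(e)}-1=\big(R_L(x_i)-1\big)+R_L(x_i)\frac{\langle w,\hat x_i-\hat x_0\rangle}{\langle w,\hat x_0\rangle}.\tag{12}$$

If $\tau=\infty$, (9) shows that the second term is $O_{\mathbb P^*}(1/L)=o_{\mathbb P^*}(N^{-1/2})$, and (4) follows.

If $\tau<\infty$, Assumptions 2 imply $\sum_{l\le L}1/N_l\to0$. By Lemma 2, $L|\hat x_i-\hat x_j|\to3\pi$ in probability for all $i\ne j$. For $i,j\ge1$, this yields

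$$L^2\langle\hat x_i-\hat x_0,\hat x_j-\hat x_0\rangle\to\tfrac{9\pi^2}2\big(1+\mathbf 1_{\{i=j\}}\big),\qquad L\langle\hat x_i-\hat x_0,\hat x_0\rangle\to0.$$

Given the hidden layers, the variables $\langle w,\hat x_0\rangle$ and $L\langle w,\hat x_i-\hat x_0\rangle$ are therefore Gaussian with a deterministic limit covariance. It is the covariance of $Z$ and $\frac{3\pi}{\sqrt2}(\xi(x_i)-\xi(e))$. In particular, these variables are asymptotically independent of $\sqrt N(R_L-1)$. Since $R_L\to1$ in probability, (12) implies (4). $\square$

### A.4 Proof of Theorem 3

As $\theta\to0$, $\psi$ tends to $1/(3\pi)$ uniformly on $(0,\theta]$. Hence $F^{l-1}(\theta)\sim\theta/(1+l\theta/(3\pi))$, uniformly in $l\ge1$. With $v(t)\sim2t^2$, the series (3) becomes a Riemann sum:

$$V(\theta)\sim2\theta^2\Big(\frac{3\pi}\theta\Big)^{1+\gamma}\int_0^\infty\frac{s^\gamma}{(1+s)^2}\,ds.$$

The integral equals $\Gamma(1+\gamma)\Gamma(1-\gamma)$, which proves (5).

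By Mehler's formula, $2\mathbb E[Z_+Z'_+]$ and $\mathbb E[(Z_+)^2(Z'_+)^2]$ are power series in the correlation $t$ with non-negative summable coefficients. The first equals one at $t=1$. Composing these series and summing over $l$ gives

$$\tfrac12V(\arccos t)=\sum_{j\ge1}b_j(1-t^j),\qquad b_j\ge0,\qquad\sum_jb_j=\tfrac12V(\pi/2).$$

Thus $\kappa(t)=\sum_jb_jt^j$ defines the stated covariance $\kappa(\langle x,y\rangle)$ of $Y$, and $Y-Y(e)$ has the law of $G$. Continuity follows from (5) and Kolmogorov's criterion.

Put $\beta=(1-\gamma)/2\in(0,1)$. By (5), $\kappa(1)-\kappa(t)\sim c(1-t)^\beta$ as $t\uparrow1$. At the other endpoint, (1) and (2) give $F(\pi-\theta)=\pi/2+O(\theta^3)$ and $v(\pi-\theta)=3+O(\theta^5)$. We have $V=a_1v+\tilde V\circ F$, where $\tilde V$ is (3) with weights $a_{l+1}$. As a convergent power series in the cosine, $\tilde V$ is smooth near $\pi/2$. Hence $\kappa(-1)-\kappa(-t)=O((1-t)^{3/2})$.

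Adding and subtracting the two expansions shows that the even and the odd part of $\sum_jb_j(1-t^j)$ are both asymptotic to $\frac c2(1-t)^\beta$. Fix a parity, and let $B_i$ be the sum of the $b_j$ with $j>i$ of this parity. Then

$$\sum_{i\ge0}B_it^i\sim\tfrac c2(1-t)^{\beta-1}.$$

The Tauberian theorem for power series with monotone coefficients (Feller, 1971, XIII.5, Theorem 5) gives $B_i\sim c\,i^{-\beta}/(2\Gamma(1-\beta))$. For large $i$, the $b_j$ of either parity with $i<j\le2i$ therefore have a sum of order $i^{-\beta}$.

By the formulas of Funk–Hecke and Rodrigues, the eigenvalue of $\langle x,y\rangle^j$ on harmonics of degree $k$ vanishes unless $j-k$ is even and non-negative. In that case, it equals

$$\frac{\Gamma(d/2)\,2^{-j}\,j!}{\big(\frac{j-k}2\big)!\;\Gamma\big(\frac{j+k+d}2\big)}\asymp j^{1-d/2}P_j(k),\qquad P_j(k)=2^{-j}\binom j{(j+k)/2}.$$

Thus $\mu_k\asymp\sum_jb_jj^{1-d/2}P_j(k)$, where $j\ge k$ has the parity of $k$. The binomial probabilities satisfy $P_j(k)\le Cj^{-1/2}\exp(-ck^2/j)$, and $P_j(k)\ge cj^{-1/2}$ if $j\ge k^2$. Summing over dyadic blocks gives

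$$\mu_k\le C\sum_{i=1,2,4,\dots}i^{-(d-\gamma)/2}\exp(-ck^2/i)\le Ck^{\gamma-d}.$$

The block $k^2<j\le2k^2$ gives the matching lower bound for large $k$. The remaining $\mu_k$ are positive, because infinitely many $b_j$ of each parity are positive.

Finally, the reproducing kernel Hilbert space of $G$ is the image of that of $Y$ under $h\mapsto h-h(e)$. This gives the stated Sobolev space. $\square$

### A.5 Proof of Theorem 4

We use the information bound of Barron (1999). Consider any prior field $f$ with values in $[-1,1]$, and any event $E$ of positive prior probability $\Pi(E)$. Restrict the marginal likelihood to $E$ and apply Jensen's inequality. Given the inputs, the Kullback–Leibler divergence of the true law of $n$ labels from their marginal law is then at most

$$\log\frac1{\Pi(E)}+\frac12\sum_{i\le n}\mathbb E\big[(f(x_i)-f_*(x_i))^2\mid E\big].$$

By the chain rule, this divergence is the sum of the expected divergences of $\mathcal N(f_*(x_{i+1}),1)$ from the successive predictive distributions. Each predictive distribution has mean $\hat f_i(x_{i+1})$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $2$. The Donsker–Varadhan inequality thus bounds each divergence from below by $(\hat f_i(x_{i+1})-f_*(x_{i+1}))^2/4$. Consequently,

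$$r_n\le\frac4n\log\frac1{\Pi(E)}+2\int\mathbb E\big[(f(x)-f_*(x))^2\mid E\big]\,d\nu(x).\tag{13}$$

Fix $\eta>0$. Since $\nu(\{e\})=0$, there is a continuous $h:S\to[-1,1]$ with $h(e)=0$ and $\|h-f_*\|_{L^2(\nu)}<\eta$.

(a) Apply Theorem 1(c) to the positive function $1+h/\sqrt N$. With some probability $\pi_0>0$, the clipped function $\sqrt N(R_\infty-1)$ is within $2\eta$ of $f_*$ in $L^2(\nu)$. By Theorem 1(a) and bounded convergence, $f$ converges to this function in $L^2(\nu)$ in probability. For all large $L$, the event $E=\{\|f-f_*\|_{L^2(\nu)}<3\eta\}$ hence has probability at least $\pi_0/2$. Then (13) gives

$$r_n\le\frac4n\log\frac2{\pi_0}+18\eta^2,$$

which proves (a).

(b) The inputs are almost surely distinct and different from $e$. For fixed data, the posterior mean is a ratio of expectations of bounded continuous functions of finitely many values of $f$, with a positive denominator. By Theorem 2 and bounded convergence, $r_n(N,L)$ converges to the error for the prior given by the clipped right side of (4). This holds for every $\tau\in[0,\infty]$.

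Let $\tau>0$. By Theorem 3, the support of $G$ in $C(S)$ consists of all functions that vanish at $e$. The event

$$E=\Big\{\sup_S\big|\min\{1,\tau\}G-h\big|<\eta,\ \ |Z|>1/\eta\Big\}$$

therefore has positive probability. For this event, the integral in (13) is at most $C\eta^2$. Letting $n\to\infty$ and then $\eta\to0$ proves (b).

(c) For $\tau=0$, the limit prior is the clipped field $U$. Its joint law at distinct inputs other than $e$ does not depend on their positions. Hence $\hat f_i(x_{i+1})$ is a function of the first $i$ labels alone and is independent of $x_{i+1}$. Each term of $r_n$ is then at least $\operatorname{Var}_\nu(f_*)$. $\square$
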